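# LandmarkMerge: Polynomial-Time Learning of On-Policy POMDP Models with One Movable Landmark

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Landmarks, or states that an agent can recognize, let temporal difference methods bootstrap without asymptotic bias in partially observable Markov decision processes (POMDPs). The values so learned still average over the hidden states behind each observation. Learning to track those states is as hard as learning parity with noise, even with many fixed landmarks. We show that one *movable* landmark removes this computational barrier, provided it is detected without error and a bound on the number of states is known. For any finite episodic POMDP and any behavior policy, our algorithm, LandmarkMerge, learns in expected polynomial time a POMDP that is accurate under that policy. It needs no observability, rank or separation condition. Without resets, it learns the belief-state Q-values of a memoryless policy in polynomial time, with small average error along one trajectory. In the episodic case, polynomially many calls to a planner yield a model that is accurate under every policy.

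**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** reinforcement learning, POMDP, hidden Markov model, landmark, pebble

## 1. INTRODUCTION

An agent that sees the state of its environment can learn a model by counting transitions. When the state is hidden, no comparable method is known. The difficulty is present before any question of exploration or planning arises. A POMDP with one action is a hidden Markov model (HMM), and learning to predict an HMM's output is as hard as learning parity with noise [11, 16].

James and Singh [9] proposed exploiting landmarks, which are often installed deliberately, as with radio beacons. Their algorithm, SarsaLandmark, bootstraps only at landmarks. Their analysis identifies its limit, under a memoryless policy $\pi$, as the Monte-Carlo value
$$\sum_s \mathrm{Prob}(s\mid o,\pi)\,Q^\pi(s,a).$$
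This conditions on the current observation $o$ alone. They accept that loss of information because methods based on belief states scale poorly.

In this paper we ask whether landmarks can make the belief state itself cheap to learn. Fixed landmarks do not in general suffice, but one beacon that the agent can pick up and put down does. At most one state is marked at any time, and the agent is never told whether it has marked that state before. Even so, it can assemble a model using one convex program and one clustering step for each time step of an episode.

For finite POMDPs with a known bound on the number of states, we contribute *a)* an example showing that fixed landmarks leave the computational barrier in place (Section 4), *b)* the algorithm LandmarkMerge (Section 5), *c)* proofs that it learns on-policy models in polynomial time, for any policy with resets and for memoryless policies without them (Section 6), and *d)* a polynomial-time reduction from episodic learning control to planning that preserves the bound on the number of states (Section 7).

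## 2. POMDP BACKGROUND

An episodic POMDP has horizon $H$, $A$ actions and $O$ observations. Its states at depth $h$ form a set $S_h$ of size at most $S$, and $S_0$ contains only the start state. A random start can be treated as an extra first step. The entry $T_{h,ao}(s',s)$ is the probability that action $a$ in $s\in S_{h-1}$ leads to $s'\in S_h$ with observation $o$. We omit $h$ when it is clear. Payoffs are a known function of the observation, with values in $[0,1]$. The agent knows $S,A,O,H$. A *stochastic* matrix is nonnegative with columns summing to one.

A *word* is a history $u=a_1o_1\cdots a_ho_h$. Put
$$v_u=T_{h,a_ho_h}\cdots T_{1,a_1o_1}\in\mathbb R^{S_h},\qquad v_\emptyset=1.$$
For a history-dependent policy $\pi$, let $\pi(u)$ be the product of its action probabilities along $u$. The probability of producing $u$ and arriving in $s$ is then $\pi(u)v_u(s)$, and the belief state is $b_u=v_u/\|v_u\|_1$. A random mixture of policies is a policy whose weights $\pi(u)$ are the corresponding averages. Since $\sum_oT_{ao}$ is stochastic, every vector $y$ satisfies
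$$\sum_{a,o}\pi(uao)\|T_{ao}y\|_1\le\pi(u)\|y\|_1.\tag{1}$$

**Definition 1.** *A movable landmark, or beacon, is a marker that the agent may drop in its current state. It stays there, also between episodes, until the agent returns to that state and picks it up. The agent detects a dropped beacon exactly when it is in the marked state. The beacon has no other effect.*

Running times count arithmetic operations, including logarithms. One step of executing a given policy counts as one operation. Accuracy and confidence parameters lie in $(0,1/3]$.

## 3. MODEL-LEARNING BACKGROUND

One approach to efficient learning restricts the environment. Spectral methods need well-conditioned transition and observation matrices [8]. State merging for probabilistic automata needs distinguishable states that are determined by the history [18]. Observability conditions give polynomial sample complexity [14] or quasi-polynomial time [6].

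A second approach gives the learner more feedback. Lee et al. [12] learn any finite episodic POMDP, using a planner, when all hidden states are revealed by name after each episode. Theorem 3 reaches the same qualitative conclusion from the much weaker feedback of one beacon. Repeated observations of each hidden state do not suffice in general [7]. HMMs can be learned in polynomial time by sampling continuations of chosen histories ([13], building on [10]). An agent acting in the environment cannot make such queries, since a given history may be exponentially unlikely.

Movable markers were used for mapping graphs by Dudek et al. [5]. Bender et al. [3] showed that one pebble suffices to map a strongly connected directed graph in polynomial time, given a bound on its size. Both results rely on deterministic moves.

We borrow several ideas. Merging states by statistical tests is in [18]. Relative entropy is used to control accumulated filtering error in [4, 13]. The information argument for short prediction windows is from [20]. Alternating between fitting a model and exploring within it follows [1].

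## 4. MOTIVATING COUNTEREXAMPLE

In *learning parity with noise*, one must recover $z\in\{0,1\}^k$ from uniformly random strings $x$ labeled by $z\cdot x\bmod 2$. Each label is flipped with probability $1/10$. No polynomial-time algorithm is known.

An HMM can emit such an example by keeping the running parity as its hidden state [11, 16]. Let an episode consist of $f+1$ such segments, each with its own secret. This POMDP has $S=O=2$, $A=1$ and $H=(f+1)(k+1)$.

**Proposition 1.** *Let $f$ be polynomial in $k$. Suppose a polynomial-time learner has $f$ beacons that it can drop but never pick up. Suppose that on every such POMDP, with probability at least $1/2$, it outputs a POMDP whose output law is within $1/10$ of the true law in $\ell_1$. Then parity with noise can be learned in polynomial time.*

**Proof:** Make the unknown secret uniform by adding a known random parity to the labels. Place its examples in a uniformly chosen segment, and simulate the other segments with known uniform secrets. Abort if the learner drops a beacon in the chosen segment.

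In a real run, the chosen index is independent of the run, and some segment receives no beacon. Thus with probability at least $1/(2f+2)$ we obtain an accurate model without aborting.

Let $g(x)$ be the model's most likely label for $x$ in that segment, computed by dynamic programming. Each $x$ with $g(x)\ne z\cdot x$ contributes at least $0.8\cdot2^{-k}$ to the $\ell_1$ error of the segment's law. So $g$ errs on at most $1/8$ of the strings, and $g(x)+g(x+e_i)=z_i$ with probability at least $3/4$. Majority votes recover $z$. Repeat the procedure, checking candidates on fresh examples. ∎

For any constant $c>0$, the barrier therefore survives $H^{1-c}$ fixed landmarks among $O(H)$ states.

## 5. LANDMARKMERGE

The algorithm treats each placement of the beacon as a provisional state. It learns how the model built so far leads into these provisional states, and then merges those it cannot tell apart.

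**Collecting data.** Fix a behavior policy $\sigma$ that ignores the beacon. Let $p_h$ be the law of the state at depth $h$. Let $P_s$ be the law of the length-$h$ word given that this state is $s$. If $p_h(s)=0$, then $P_s$ may be any distribution.

To collect a *bag* at depth $h$, run an episode and drop the beacon at depth $h$. Then record the length-$h$ word in each of the next $n$ episodes that meet the beacon at depth $h$. Pick it up in the last of these.

The bag's state $s$ has law $p_h$, and given $s$ its words are independent samples from $P_s$. The expected number of episodes is
$$1+\sum_{s:\,p_h(s)>0}p_h(s)\frac{n}{p_h(s)}\le1+nS.$$
We collect $m$ bags at each depth.

**Building the model.** The parameters are $0<\eta\le1/2$ and $0<\theta\le\eta/(SOm)$. Start with one state at depth $0$. Suppose the model has been built through depth $h-1$, with states $\hat S_{h-1}$ and vectors $\hat v_u$. Use the bags at depth $h$ as follows.

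1. *Fit.* Consider matrices $W_{ao}$ with rows indexed by bags and columns by $\hat S_{h-1}$, subject to
$$W_{ao}(i,j)\ge\theta,\qquad\sum_{i,o}W_{ao}(i,j)=1\quad\text{for all }j,a.$$
Put $y_{uao}=W_{ao}\hat v_u$. Let $\hat\ell(i,k)$ be the average of $-\log y_u(k)$ over the words $u$ in bag $i$. Minimize $\frac1m\sum_i\hat\ell(i,i)$ to within $\eta$.

2. *Merge.* Join bags $i$ and $i'$ if $|\hat\ell(i,k)-\hat\ell(i',k)|\le2\eta$ for every $k$. Let $\hat S_h$ be the set of connected components. For a component $C$, put
$$\hat T_{h,ao}(C,j)=\sum_{i\in C}W_{ao}(i,j).$$

The output is a POMDP. The objective in step 1 is convex, and its partial derivatives are bounded by $1/\theta$. The feasible set is a product of shifted simplices. Projected gradient descent therefore solves the program in time polynomial in its size, $1/\theta$ and $1/\eta$.

The merge test compares the *losses* that two bags give to the same predictors. Two bags from one state give nearly equal losses however poor those predictors are. The threshold therefore need not grow with the error inherited from earlier depths. This keeps the error from being multiplied at each depth.

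## 6. ANALYSIS FOR POLICY EVALUATION

### 6.1 Episodic POMDPs

**THEOREM 1.** *For every episodic POMDP and every policy $\sigma$, LandmarkMerge uses one beacon and an expected number of episodes and operations polynomial in $S,A,O,H,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, its output has at most $S$ states per depth, and there are stochastic matrices $L_h,J_h$ with $J_hL_h=I$ such that*
$$\sum_{|u|=h}\sigma(u)\,\|v_u-L_h\hat v_u\|_1\le\varepsilon\qquad(0\le h\le H).\tag{2}$$

In particular, the true and learned laws of an episode under $\sigma$ are within $\varepsilon$ in $\ell_1$. Normalizing gives $E\|b_u-L_h\hat b_u\|_1\le2\varepsilon$. Thus a fixed linear map, which the agent does not need to know, takes the learned belief close to the true one.

The proof uses two lemmas. Put $B=(H+1)\log(1/\theta)$. Let $\mathcal F_h$ be the class of functions
$$a_1o_1\cdots a_ho_h\ \mapsto\ -\log\big(M_{h,a_ho_h}\cdots M_{1,a_1o_1}\big).$$
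Here the matrices have at most $S$ rows and columns, entries in $[\theta,1]$, and column sums at most one. Their shapes depend only on depth, and the product is a scalar. These functions take values in $[0,B]$.

Call a bag at state $s\in S_h$ *accurate* if, for every function in $\mathcal F_h$, its average over the bag is within $\eta$ of its expectation under $P_s$.

**Lemma 1.** *A bag of $n$ independent samples from $P_s$ is inaccurate with probability at most*
$$2S^H(1+4B/\eta)^{HS^2AO}\exp\!\big(-n\eta^2/(2B^2)\big).$$

**Proof:** There are at most $S^H$ choices of shapes, and at most $HS^2AO$ entries. Divide the range of the logarithm of each entry into intervals of length $\eta/(4H)$. Two functions in the same resulting cell differ everywhere by at most $\eta/4$. Apply Hoeffding's inequality, with deviation $\eta/2$, to one function from each nonempty cell. ∎

**Lemma 2.** *Suppose every bag is accurate. Suppose also that, at each depth, the empirical distribution $q_h$ of the bags' states satisfies $\|q_h-p_h\|_1\le\eta/B$. Then the output has at most $S$ states per depth, and (2) holds, for stochastic $L_h,J_h$ with $J_hL_h=I$, with $6\sqrt{SH\eta}$ in place of $\varepsilon$.*

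**Proof:** We use induction on $h$, starting from $L_0=J_0=1$. Let $\tilde L_h$ be $(1-\eta)L_h$ with $\eta/|S_h|$ added to every entry. For vectors $g_u\in\mathbb R^{S_h}$ indexed by words of length $h$, and a distribution $r$ on $S_h$, define
$$\Lambda(g;r)=\sum_s r(s)\,E_{u\sim P_s}[-\log g_u(s)].$$
Then
$$e_h=\Lambda(\tilde L_h\hat v;p_h)-\Lambda(v;p_h)$$
is the relative entropy of the joint law $\sigma(u)v_u(s)$ with respect to the joint law $\sigma(u)(\tilde L_h\hat v_u)(s)$. We have $e_0=0$, and we show that $e_h\le e_{h-1}+8S\eta$.

Let $s_i$ be the state of bag $i$ at depth $h$. Let $m_s$ be the number of bags at state $s$, and put $\omega=\frac1m\sum_i\log m_{s_i}$.

*Propagation.* Apply one step of $\sigma$ and the true dynamics to both joint laws at depth $h-1$. This cannot increase relative entropy. The first law becomes the true law at depth $h$. The second becomes $\sigma(uao)(T_{ao}\tilde L_{h-1}\hat v_u)(s)$.

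Let $U_{ao}$ be $(1-\eta)T_{ao}\tilde L_{h-1}$ with $\eta/(|S_h|O)$ added to every entry, and put $g_{uao}=U_{ao}\hat v_u$. Since $-\log(1-\eta)\le2\eta$,
$$\Lambda(g;p_h)-\Lambda(v;p_h)\le e_{h-1}+2\eta.\tag{3}$$

*Fit.* The numbers $W^\circ_{ao}(i,j)=U_{ao}(s_i,j)/m_{s_i}$ are at least $\theta$. For each $j,a$, their sum over $i,o$ is at most one. Increasing some of them gives a feasible point and can only lower the objective. The expected objective at $W^\circ$ is $\Lambda(g;q_h)+\omega$.

For the fitted $W$, write $\ell(s,k)=E_{u\sim P_s}[-\log y_u(k)]$. By induction the earlier depths have at most $S$ states, so the loss of each row of $W$ or $W^\circ$ belongs to $\mathcal F_h$. Using accuracy twice and approximate optimality once gives
$$\frac1m\sum_i\ell(s_i,i)\le\Lambda(g;q_h)+\omega+3\eta.\tag{4}$$

*Merge.* By accuracy, bags with the same state are joined. Hence there are at most $S$ components, and each sampled state belongs to exactly one.

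If $i$ and $i'$ are joined, then $|\ell(s_i,k)-\ell(s_{i'},k)|\le4\eta$ for all $k$. Two states in one component are connected by at most $S-1$ such links. So whenever bags $i$ and $k$ share a component,
$$\ell(s_i,k)\le\ell(s_k,k)+4(S-1)\eta.\tag{5}$$

Set $L_h(s,C)=m_s/|C|$ if $s$ belongs to $C$, and zero otherwise. Let $J_h$ send each sampled state to its component and each unsampled state to an arbitrary component. Both matrices are stochastic, and $J_hL_h=I$.

If $C(i)$ is the component of bag $i$, then
$$(L_h\hat v_u)(s_i)=\frac{m_{s_i}}{|C(i)|}\sum_{k\in C(i)}y_u(k).$$
Convexity of $-\log$, followed by (5), gives
$$\Lambda(L_h\hat v;q_h)+\omega\le\frac1m\sum_i\frac1{|C(i)|}\sum_{k\in C(i)}\ell(s_i,k)\le\frac1m\sum_k\ell(s_k,k)+4(S-1)\eta.$$

*Summing the errors.* Combine this with (4), so that $\omega$ cancels. Replacing $L_h$ by $\tilde L_h$ costs at most $2\eta$. Hence
$$\Lambda(\tilde L_h\hat v;q_h)-\Lambda(g;q_h)\le(4S+1)\eta.$$
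All entries of $g_u$ and $\tilde L_h\hat v_u$ lie in $[\theta^{h+1},1]$. Replacing $q_h$ by $p_h$ therefore changes this difference by at most $B\|q_h-p_h\|_1\le\eta$. With (3), we obtain
$$e_h\le e_{h-1}+(4S+4)\eta\le e_{h-1}+8S\eta.$$

By Pinsker's inequality, the two joint laws are within $4\sqrt{SH\eta}$ in $\ell_1$. Replacing $\tilde L_h$ by $L_h$ adds at most $2\eta$. ∎

**Proof of Theorem 1:** Take $\eta=\varepsilon^2/(36SH)$ and $\theta=\eta/(SOm)$. The bags' states are independent, so $E\|q_h-p_h\|_1\le\sqrt{S/m}$. Choose $m$ so that $HB\sqrt{S/m}\le\eta\delta/2$. A polynomial $m$ suffices because $B$ grows logarithmically in $m$. By Markov's inequality, the condition on $q_h$ holds at all depths with probability at least $1-\delta/2$.

By Lemma 1, a polynomial $n$ makes all $mH$ bags accurate with probability at least $1-\delta/2$. Apply Lemma 2. ∎

### 6.2 A single trajectory

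Without resets, the agent may never return to its beacon, and the distribution of states may drift. For a fixed memoryless policy, both difficulties can be handled without any irreducibility or mixing assumption.

Consider an HMM with at most $S$ states and $O$ symbols. The pair $(X_{t+1},Y_{t+1})$ is drawn from a fixed kernel given $X_t$, and the initial law is arbitrary. The agent sees $Y_t$ and can mark $X_t$ with the beacon.

**THEOREM 2.** *There is $N_0=\mathrm{poly}(S,O,d,1/\varepsilon)$ with the following property. Given any run length $N\ge N_0$, an agent with one beacon can output, at each time $t$, a distribution $\hat P_t$ for the next $d$ symbols such that*
$$\frac1N\sum_{t<N}E\,\big\|\mathrm{Prob}\big((Y_{t+1},\ldots,Y_{t+d})\in\cdot\mid Y_{\le t}\big)-\hat P_t\big\|_1\le\varepsilon.$$
*It uses $\mathrm{poly}(S,O,d,1/\varepsilon)$ operations per step. Each $\hat P_t$ is given as a conditional law of an explicit finite-horizon HMM.*

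**Proof:** We prove a bound of $O(\varepsilon)$; rescaling $\varepsilon$ gives the theorem. Choose the following polynomially bounded parameters, in order:

- $H$ such that $d\log(1/\tau)\le\varepsilon^2H$, where $\tau=\varepsilon/(SH)$;
- $\eta$ such that $\xi:=6\sqrt{SH\eta}\le\varepsilon\tau$;
- $R\ge1/\tau$ such that $5HB\sqrt{S/(\tau R)}\le\varepsilon\eta$, where $\theta=\eta/(SOR)$;
- $n$ such that the bound in Lemma 1 is at most $\varepsilon/(RH)$.

Divide the run into $R$ rounds of length $D=H\lfloor N/(RH)\rfloor$. Take $N_0$ large enough that $D\ge RSnH/\varepsilon$. At most an $\varepsilon$ fraction of the run is left over.

*Collecting bags.* In each round, independently choose a uniform time at which to drop the beacon. Record the next $H$ symbols. Wait until the agent is again at the beacon, and record another $H$ symbols. Continue until there are $n$ recordings, picking up the beacon at the start of the last. If a bag is incomplete at the end of its round, give up and predict arbitrarily.

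Each recording uses up at most $H$ visits. So the bag is completed if its state is visited at least $nH$ more times in the round. On any trajectory, at most $SnH$ times in a round lack this property. The drop times are independent of the trajectory, so the agent gives up with probability at most $RSnH/D\le\varepsilon$.

Let $F_s$ be the law of the next $H$ symbols from state $s$. By the strong Markov property, the recordings at $s$ are independent samples from $F_s$. For this purpose, pad them with fictitious samples if the returns cease. By Lemma 1, with probability at least $1-\varepsilon$, the reversed length-$h$ prefixes of each completed bag form an accurate bag for every $h$.

*Approximate stationarity.* After $m$ rounds, let $q$ be the empirical distribution of the states at the scheduled drop times. Let $\mu$ be the empirical distribution of all $mD$ states. Conditioning on the trajectory gives $E\|q-\mu\|_1\le\sqrt{S/m}$.

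Let $P$ be the state transition matrix, and write $\mathbf 1_x$ for the unit vector at $x$. Then
$$mD\,(P\mu-\mu)=\sum_{t<mD}(P\mathbf 1_{X_t}-\mathbf 1_{X_{t+1}})+\mathbf 1_{X_{mD}}-\mathbf 1_{X_0}.$$
The summands are martingale differences with expected squared Euclidean norm at most one. Hence $E\|P\mu-\mu\|_1\le3\sqrt{S/m}$ and $E\|Pq-q\|_1\le5\sqrt{S/m}$. For each $m\ge\tau R$, Markov's inequality gives, with probability at least $1-\varepsilon$,
$$\|P^jq-q\|_1\le\eta/B\qquad(0\le j\le H).\tag{6}$$

*Fitting.* Consider an $H$-step run started from $q$ and read backwards. Its state at depth $h\ge1$ is $X_{H-h}$, and its $h$th observation is $Y_{H-h+1}$. By the Markov property, this is an episodic POMDP with one action. It has $p_h=P^{H-h}q$, and $P_s$ is the law of the reversed length-$h$ prefix under $F_s$.

Run the fit and merge steps on the reversed prefixes. If the bags are accurate and (6) holds, Lemma 2 gives a law $\hat F$ with
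$$\|\hat F-F_q\|_1\le\xi,\qquad F_q=\sum_sq(s)F_s.$$

*Predicting.* Divide round $m+1$ into blocks of length $H$. Within a block, predict by conditioning $\hat F$ on the symbols seen so far in that block. Predict arbitrarily in the first round and at the last $d$ positions of each block. These account for an $O(\varepsilon)$ fraction of the times.

Call a time *familiar* if its state occurred at the scheduled drop time in at least $\tau R$ earlier rounds. At most $S\lceil\tau R\rceil\le2S\tau R$ drop times are unfamiliar. Each drop time is uniform in its round, so the expected fraction of unfamiliar times is at most $2S\tau$. The expected fraction of blocks with an unfamiliar start is thus at most $2SH\tau=2\varepsilon$.

Condition on the trajectory up to a familiar block start, with state $x$, and on the drop times of earlier rounds. Then $m\ge\tau R$ and $q(x)\ge\tau$. The block has law $F_x$, and $F_x\le F_q/\tau$. Apart from the failure events already counted, the bound on $\hat F$ holds. We compare forecasts in three steps.

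First, under $F_q$, the forecasts of $F_q$ and $\hat F$ differ by at most $2\xi$ in expected $\ell_1$ distance. Under $F_x$ they therefore differ by at most $2\xi/\tau\le2\varepsilon$.

Second, $\mathrm{KL}(F_x\|F_q)\le\log(1/\tau)$. By the chain rule, the expected relative entropies of the $d$-step forecasts sum over the block to at most $d\log(1/\tau)$. By Pinsker's and Jensen's inequalities, the forecasts of $F_x$ and $F_q$ differ on average by at most $\sqrt{2d\log(1/\tau)/H}\le\sqrt2\,\varepsilon$.

Third, remove the conditioning and compare $F_x$ with the law of the block given all earlier symbols. The expected relative entropy is the conditional mutual information between the block and its starting state. This is at most $\log S\le\log(1/\tau)$, so the same argument gives $\sqrt2\,\varepsilon$.

The triangle inequality completes the proof. ∎

**COROLLARY 1.** *Consider a finite time-homogeneous POMDP, a memoryless policy $\pi$ and a discount $\gamma<1$. Given a run length $N\ge\mathrm{poly}(S,A,O,1/(1-\gamma),1/\varepsilon)$, an agent that follows $\pi$ with one beacon can compute online estimates $\hat Q_t$, in polynomial time per step, such that*
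$$\frac1N\sum_{t<N}E\,\Big|\hat Q_t-\sum_s\mathrm{Prob}(s_t=s\mid o_{\le t},a_{\le t})\,Q^\pi(s,a_t)\Big|\le\varepsilon.$$

**Proof:** Apply Theorem 2 to $X_t=(s_t,a_t)$ and $Y_t=(o_t,a_t)$. The agent marks $X_t$ by dropping the beacon and remembering the action. Use accuracy $\varepsilon(1-\gamma)/2$, and choose $d$ with $\gamma^d\le\varepsilon(1-\gamma)/2$. Let $\hat Q_t$ be the expected $d$-step discounted payoff under $\hat P_t$, computed by dynamic programming. ∎

This is the value formula of [9] with the whole history in place of the current observation.

## 7. ANALYSIS FOR LEARNING CONTROL

We return to episodic POMDPs. A *planner* takes an explicit POMDP, bounded payoffs that may depend on states and actions, and a tolerance. It returns a policy that is optimal within that tolerance. Exact planning is PSPACE-hard [17]. Some planning ability is unavoidable: a learner that outputs near-optimal policies can be run on a simulation, and so is itself an approximate planner.

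**THEOREM 3.** *Given one beacon and a planner, any episodic POMDP can be learned with an expected number of episodes, operations and planner calls polynomial in $S,A,O,H,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, the output has at most $S$ states per depth and satisfies (2) for every policy in place of $\sigma$, simultaneously. The planner is called only on POMDPs with at most $S$ states per depth and horizon at most $H+1$, at inverse-polynomial tolerance.*

In a given model, define the seminorms
$$\Phi_h^\pi(c)=\sum_{|u|=h}\pi(u)\,|c\cdot v_u|.$$
For $\kappa\ge1$ and $0<\lambda<1$, say that $\rho$ *$(\kappa,\lambda)$-covers* $\pi$ if
$$\Phi_h^\pi(c)\le\kappa\,\Phi_h^\rho(c)+\lambda\|c\|_\infty\qquad\text{for all }h,c.$$
This always holds at depth $0$.

Let $\rho^+$ follow $\rho$ for a uniformly random number of steps in $\{0,\ldots,H-1\}$ and then act uniformly. Thus
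$$\rho^+(uao)\ge\frac{\rho(u)}{HA}\ge\frac{\rho(uao)}{HA}.\tag{7}$$

**Lemma 3.** *Let two models, each with at most $S$ states per depth, have vectors $v_u$ and $v'_u$. For stochastic matrices $F_h$, put*
$$\mathrm{err}(\pi)=\max_h\sum_{|u|=h}\pi(u)\|v'_u-F_hv_u\|_1.$$
*If $\rho$ $(\kappa,\lambda)$-covers $\pi$ in the first model, then*
$$\mathrm{err}(\pi)\le2H^2A\kappa\,\mathrm{err}(\rho^+)+HAOS\lambda.$$

**Proof:** The error at depth $0$ is zero. For $|u|=h$,
$$v'_{uao}-F_{h+1}v_{uao}=T'_{ao}(v'_u-F_hv_u)+G_{ao}v_u,$$
where $G_{ao}=T'_{ao}F_h-F_{h+1}T_{ao}$ has entries in $[-1,1]$.

Solve this identity for $G_{ao}v_u$ and sum under $\rho^+$. By (1) and (7),
$$\sum_{a,o}\sum_{|u|=h}\rho(u)\|G_{ao}v_u\|_1\le2HA\,\mathrm{err}(\rho^+).$$
Apply coverage to each row of each $G_{ao}$. The same sum under $\pi$ is then at most $2HA\kappa\,\mathrm{err}(\rho^+)+AOS\lambda$. By the identity and (1), this bounds the growth of the error under $\pi$ from depth $h$ to $h+1$. Sum over $h$. ∎

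The next lemma is the barycentric spanner construction of [2], made tolerant to error in the manner of [15].

**Lemma 4.** *Given an explicit model with at most $S$ states per depth, one can find, with probability at least $1-\delta$, a policy that $(3SH,\lambda)$-covers every policy in that model. The numbers of operations and planner calls are polynomial in $S,A,O,H,1/\lambda,1/\delta$.*

**Proof:** Fix a depth $h\ge1$ and put $\lambda'=\lambda/(3S)$. Let $Z$ be the symmetric set of vectors $\sum_{|u|=h}\pi(u)f(u)v_u$, where $\pi$ is a policy and $|f|\le1$. Maximizing $c\cdot z$ over $Z$ is a planning problem: at depth $h$ the agent chooses a sign and receives that sign times $c(s)$. The vector attained by a policy can be estimated by simulation to within $\lambda'/4$ in $\ell_1$. We use enough simulations that all estimates succeed with probability at least $1-\delta$.

Maintain a basis $(z_i)$, initially $(\lambda'\mathbf 1_i)$, with dual basis $(c_i)$. Replacing $z_i$ by $z$ multiplies the determinant by $c_i\cdot z$. Repeat the following, making one replacement at a time.

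- If $|c_i\cdot\lambda'\mathbf 1_j|>2$ for some $i,j$, replace $z_i$ by $\lambda'\mathbf 1_j$.
- Otherwise all $\|c_i\|_\infty\le2/\lambda'$. For each $i$, maximize $c_i\cdot z$ over $Z$ to within $1/2$, and estimate the resulting vector. If some estimate $\hat z$ has $c_i\cdot\hat z>2$, replace $z_i$ by $\hat z$ and store its policy as $\pi_i$. If none does, stop.

The absolute determinant starts at no less than $(\lambda')^S$, more than doubles with each replacement, and never exceeds one. So there are at most $S\log_2(1/\lambda')$ replacements.

At termination, $|c_i\cdot z|\le3$ for all $z\in Z$. Also $|c\cdot z_i|\le\Phi_h^{\pi_i}(c)+\lambda'\|c\|_\infty$, where $\pi_i$ is arbitrary if $z_i$ is a scaled unit vector. Expanding $z$ in the basis gives
$$\Phi_h^\pi(c)\le3\sum_i\Phi_h^{\pi_i}(c)+\lambda\|c\|_\infty.$$
Return the uniform mixture of the at most $SH$ policies $\pi_i$ from all depths. ∎

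The last lemma is a volume form of the eluder argument [19].

**Lemma 5.** *Fix a model with at most $S$ states per depth, and any policies $\rho_0,\rho_1,\ldots$. Let $\bar\rho_k$ be the uniform mixture of $\rho_0,\ldots,\rho_{k-1}$. For all but $HS\log_2(6S/\lambda)$ indices $k\ge1$, the policy $\bar\rho_k$ $(6Sk,\lambda)$-covers $\rho_k$.*

**Proof:** Put $\lambda'=\lambda/(6S)$ and
$$E_{h,k}=\{c:\ \|c\|_\infty\le1,\ \ \Phi_h^{\rho_j}(c)\le\lambda'\text{ for all }j<k\}.$$
These symmetric convex sets decrease with $k$. Each contains the cube of radius $\lambda'$. If $\Phi_h^{\rho_k}\le6S\lambda'$ on $E_{h,k}$ for all $h\ge1$, homogeneity gives the claimed coverage.

Otherwise take $h$ and $c\in E_{h,k}$ violating this bound, and put $t=1/(3S)$. The translates of $(1-t)E_{h,k+1}$ by $0$, $tc$ and $-tc$ lie in $E_{h,k}$. They are disjoint because $\Phi_h^{\rho_k}(tc)>2\lambda'$. Since $3(1-t)^S\ge2$, the volume of $E_{h,k+1}$ is at most half that of $E_{h,k}$. This can happen at most $S\log_2(1/\lambda')$ times at each depth. ∎

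**Proof of Theorem 3:** Set
$$\lambda_1=\frac{\varepsilon}{36S^2H^4A^2O},\qquad\lambda_2=\frac{\varepsilon}{3HAOS},$$
$$K=\Big\lceil\frac{2HS}{\delta}\log_2\frac{6S}{\lambda_1}\Big\rceil,\qquad\xi=\frac{\varepsilon}{432S^2H^5A^2K}.$$

Let $\rho_0$ act uniformly. In each phase $k=1,\ldots,K$, do the following.

1. Learn a model $\hat M_k$ by Theorem 1, with $\sigma=\bar\rho_k^{\,+}$ and accuracy $\xi$. Abort if some depth has more than $S$ states.
2. Use Lemma 4 to find a policy $\nu_k$ that $(3SH,\lambda_2)$-covers every policy in $\hat M_k$.
3. Put $\rho_k=\nu_k^+$.

Output $\hat M_k$ for a uniformly random $k$.

Allow each subroutine call failure probability $\delta/(4K)$, and apply Lemma 5 to the true model. With probability at least $1-\delta$, all calls succeed and, for the chosen $k$, the policy $\bar\rho_k$ $(\kappa,\lambda_1)$-covers $\rho_k$ in the true model, where $\kappa=6SK$. Assume this event. We omit depth subscripts, and each sum below is over words of one fixed length.

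We first show that the model is accurate under $\rho_k$. Since $JL=I$,
$$\hat v_u-Jv_u=J(L\hat v_u-v_u),\qquad(I-LJ)v_u=(I-LJ)(v_u-L\hat v_u).$$
Under $\sigma$, the weighted sums of the $\ell_1$ norms of these vectors are at most $\xi$ and $2\xi$, respectively.

Lemma 3, with the true model first and $F=J$, gives
$$\sum_u\rho_k(u)\|\hat v_u-Jv_u\|_1\le2H^2A\kappa\xi+HAOS\lambda_1.$$
The entries of $I-LJ$ lie in $[-1,1]$. Using (7), and applying coverage to its rows, gives
$$\sum_u\rho_k(u)\|(I-LJ)v_u\|_1\le2HA\kappa\xi+S\lambda_1.$$
Since $v_u-L\hat v_u=(I-LJ)v_u+L(Jv_u-\hat v_u)$, it follows that
$$\sum_u\rho_k(u)\|v_u-L\hat v_u\|_1\le\xi_1:=4H^2A\kappa\xi+2HAOS\lambda_1.$$

Now apply Lemma 3 again, with the *learned* model first and $F=L$. In that model $\nu_k$ covers every policy, and $\nu_k^+=\rho_k$. Hence every $\pi$ satisfies
$$\sum_u\pi(u)\|v_u-L\hat v_u\|_1\le6SH^3A\,\xi_1+HAOS\lambda_2=\varepsilon.\qquad∎$$

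**COROLLARY 2.** *In an episodic POMDP, one beacon and a planner suffice to find an $\varepsilon$-optimal history-dependent policy, with probability at least $1-\delta$, in expected polynomial time. Optimality is among policies that do not use the beacon, and the policy found does not use it.*

**Proof:** Apply Theorem 3 with accuracy $\varepsilon/(2H)$. Returns lie in $[0,H]$, so each policy's value in the learned model is within $\varepsilon/4$ of its true value. Plan in that model with tolerance $\varepsilon/2$. ∎

## 8. DISCUSSION

SarsaLandmark uses a landmark as a place where a value estimate can be trusted. LandmarkMerge uses one as a place where samples are known to share a hidden state. By moving a single landmark, it learns on-policy models in polynomial time, including in environments where fixed landmarks leave the problem as hard as noisy parity. For episodic control, the remaining computational cost is that of planning.

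The polynomials are large, and we have not tested the algorithm empirically. The results assume exact detection of the beacon and a known bound on the number of states. The guarantee without resets concerns average prediction error under a fixed policy. We leave open its extension to noisy beacons and to computationally efficient control without resets.
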